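# Time Sharing Is Exactly Optimal for Symmetric Gaussian Two-way Relaying with Private Information: Saturated and Ideal Downlinks Above an SNR Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sources exchange messages through a relay in two phases, and each also sends the relay a private message. For Gaussian links, Ho, Gowda and Sun found the capacity region to within half a bit. We study the exact tradeoff between the total private rate and the exchange rate when both sources have power $P$ and both downlinks have the same SNR.

For $P$ above an absolute constant, which we do not compute, time sharing a multiple access code and a lattice code with power control is exactly optimal among decode-and-forward schemes, whatever function the relay decodes. In the same range, it is optimal among all two-phase schemes when the exchange rate equals the downlink capacity. For $P\ge36$, we also find the exact tradeoff in the limit of an ideal downlink, and the tradeoff for every downlink to within $1/(4P)$ nats. The converses follow from two dimension-free inequalities for sums of independent vectors in Gaussian noise.

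## I. Introduction

A relay that helps two sources exchange messages need not learn either message. With lattice codes it can decode a modulo sum at rate $\frac12\ln(\frac12+P)$ and broadcast the result [2]–[4]. At high SNR this approaches the cut-set bound.

Ho, Gowda and Sun [1] asked what is possible if the relay must also decode messages of its own. Their protocol has a multiple access channel (MAC) phase and a broadcast channel (BC) phase. They formulated a general decode-and-forward (DF) strategy, in which the relay decodes its private messages and some function of the exchanged ones. They showed that one instance, based on time sharing a MAC code and a lattice code, is within half a bit of an outer bound.

This leaves open whether time sharing is the right way to combine the two kinds of traffic, and whether the lattice sum is the right function. We know of no published outer bound for this channel that improves on [1]. Zhu, Lim and Gastpar [5] showed that good computation codes cannot serve as MAC codes, but did not obtain this tradeoff. Discrete entropy power inequalities [6], [7] show that addition asymptotically raises entropy by half a bit. A converse needs an exact statement per symbol, in noise.

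In this paper, we answer both questions for symmetric channels and symmetric rates, above an SNR threshold.

1. For $P\ge P_0$, an absolute constant, the time-sharing scheme of [1] with power control achieves the whole symmetric region of the general DF strategy. If the exchange rate saturates the downlink, no other relay operation does better (Theorem 3).
2. For $P\ge36$ and an ideal downlink, the symmetric capacity region is achieved by time sharing a MAC code and amplify-and-forward. For every finite downlink, the half-bit gap is reduced to $1/(4P)$ nats (Theorem 4).

The main difficulty is that the converse must be tight for two quite different input distributions at once, and for every time-shared combination of them. We compare estimation errors for the sum and for the summands at matched SNRs, as in the proofs of the entropy power inequality in [8], [9]. The comparison uses the variance-drop idea of [10], [11] and a Hermite expansion. For DF we add auxiliary receivers, in the sense of Gohari and Nair [12], and transportation arguments in the spirit of Polyanskiy and Wu [13].

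*Notations:* Rates are in nats per symbol. Let $C(x)=\frac12\ln(1+x)$ and $D(x)=\frac12[\ln(\frac12+x)]^+$. The ratio $\rho(x)=C(2x)/C(x)$ decreases from 2 to 1. Indeed, $\rho'$ has the sign of $2(1+x)\ln(1+x)-(1+2x)\ln(1+2x)$, which is negative for $x>0$. Functions of symmetric matrices act on eigenvalues, and $\preceq$ is the positive semidefinite order. Vectors named $Z$ are standard Gaussian. Relative entropy is KL, and $W_2$ is the quadratic Wasserstein distance.

## II. System Model

### A. Two-Phase Protocol

The messages $W_{12},W_{21},W_{1r},W_{2r}$ are independent and uniform, with rates $R_{12},R_{21},R_{1r},R_{2r}$.

*MAC phase:* Source $i$ maps its two messages to $X_i\in\mathbb R^n$ with $\|X_i\|^2\le nP$. The relay receives $Y_r=X_1+X_2+Z$ and decodes $(W_{1r},W_{2r})$.

*BC phase:* From $Y_r$, the relay forms $X_r\in\mathbb R^n$ with $\|X_r\|^2\le n$. Source $i$ receives $Y_i=\sqrt{P_r}X_r+Z_i'$. Using its own messages, it decodes the exchange message of the other source.

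A rate tuple is achievable if the average error probability can be made to vanish. Put
$$R_p=R_{1r}+R_{2r},\qquad R_e=(R_{12}+R_{21})/2 .$$
The *symmetric capacity region* $\mathcal C(P,P_r)$ is the closure of the set of $(R_p,R_e)$ for which $(R_e,R_e,R_p/2,R_p/2)$ is achievable. The *ideal downlink* region $\mathcal C(P,\infty)$ is the closure of the union over $P_r$.

In a *DF scheme*, the relay also reliably decodes some function $W_0$ of the messages, and $X_r$ depends only on its estimate of $W_0$. The function and the codebooks are arbitrary. The corresponding symmetric region is $\mathcal C_{\rm DF}(P,P_r)$.

### B. Outer Bounds for the Capacity Region

Let $(F,s)$ be either $(C,1)$ or $(D,\frac12)$. For $z\ge30.5$, let $c$ be the root in $(1,2)$ of
$$c\ln(cz)-(c-1)+\frac{s-1/2}{z}=\ln(2z). \tag{1}$$
The left side increases in $c$, so the root is unique and continuous in $z$. Define
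$$P'=z-\tfrac12,\qquad P''=cz-s,\qquad \ell(p)=C(2P')+\frac{p-P'}{2z}.$$
By (1), $\ell$ is tangent to $C(2p)$ at $P'$ and to $cF(p)$ at $P''$. It lies above both curves.

**Theorem 1.** *Let $F=C$ and $z\ge30.5$. Every achievable tuple satisfies $R_p+cR_e\le\ell(P)$.*

**Theorem 2.** *There is an absolute constant $z_0$ such that the following holds for $F=D$ and $z\ge z_0$. Every tuple achievable by DF satisfies $R_p+cR_e\le\ell(P)$. Every achievable tuple satisfies*
$$R_p+cR_e\le\ell(P)+3(\sigma+\sqrt{2\sigma}),\qquad \sigma=C(P_r)-\max\{R_{12},R_{21}\}.$$

We derive these bounds from two inequalities. Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent and finite-valued, with $V_i\in\mathbb R^n$ and $\mathbb E[V_i|U_i]=0$. Write $U=(U_1,U_2)$, $V=(V_1,V_2)$, $S=V_1+V_2$, $Y=S+Z$, and
$$\Sigma=\tfrac12\sum_i\mathbb E V_iV_i^T,\qquad I_V(\gamma)=\tfrac12\sum_iI(V_i;\sqrt\gamma V_i+Z|U_i),\qquad I_S(\gamma)=I(S;\sqrt\gamma S+Z|U).$$
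Also define
$$\pi(k)=\min_{p\ge k}\,[\ell(p)-C(2p)].$$
Thus $\pi(k)=0$ for $k\le P'$, and $\p$$i(k)=\ell(k)-C(2k)$ for $k\ge P'$.

**Lemma 1.** *If $1<c\le\rho(30)$, then*
$$cI_V(1)-I_S(1)\le\operatorname{tr}\,[cC(\Sigma)-C(2\Sigma)]^+ .$$

**Lemma 2.** *Let $F=D$ and $z\ge z_0$. Let $J$ be any random variable such that $(U,V,J)$ is independent of $Z$, and put*
$$\varepsilon=I(V;J|Y,U)+H(V_1|J,V_2,U)+H(V_2|J,V_1,U).$$
*Then $cI_V(1)-I_S(1)\le\operatorname{tr}\pi(\Sigma)+3\varepsilon$.*

Lemma 1 is proved in Appendix A. Lemma 2 is proved in Appendices B and C.

*Proof of Theorem 1:* Given a code, take $U_i=W_{ir}$ and $V_i=X_i-\mathbb E[X_i|U_i]$. The matrix $K=\frac12\sum_i\operatorname{Cov}X_i$ satisfies $K\succeq\Sigma$ and $\operatorname{tr}K\le nP$. Fano's inequality, data processing and the maximum entropy bound give
$$nR_p\le\operatorname{tr}C(2K)-I_S(1)+o(n),\qquad nR_e\le I_V(1)+o(n).$$
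The ordered eigenvalues of $K$ dominate those of $\Sigma$, so $\operatorname{tr}C(2K)\le n\ell(P)-\operatorname{tr}\pi(\Sigma)$. For either choice of $F$, therefore,
$$n(R_p+cR_e)\le n\ell(P)+cI_V(1)-I_S(1)-\operatorname{tr}\pi(\Sigma)+o(n). \tag{2}$$
For $F=C$, the inequality $cC\le\ell$ gives $c\le\rho(P')\le\rho(30)$. It also gives $[cC(k)-C(2k)]^+\le\pi(k)$ for all $k$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2:* See Appendix D. ∎

## III. Coding Schemes for the Two-Phase Protocol

### A. Time Sharing with Power Control

Let $\mathcal T_F(P)$ be the set of nonnegative pairs satisfying
$$R_p\le(1-\alpha)C(2p_1),\qquad R_e\le\alpha F(p_2),\qquad(1-\alpha)p_1+\alpha p_2\le P$$
for some $\alpha\in[0,1]$ and $p_1,p_2\ge0$. In both schemes below, a MAC code of power $p_1$ carries the private messages during a fraction $1-\alpha$ of the MAC phase.

*Lattice scheme:* In the remaining fraction, the sources use the nested lattice code of [2] with power $p_2$. The relay can decode the modulo sum at any rate below $D(p_2)$, and broadcasts its index. Hence
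$$\mathcal T_D(P)\cap\{R_e\le C(P_r)\}\subseteq\mathcal C_{\rm DF}(P,P_r). \tag{3}$$
For $p_1=p_2$, this is the symmetric case of the scheme in [1].

*Amplify-and-forward scheme:* The sources instead use Gaussian codes of power $p_2$, and the relay retransmits a scaled version of what it receives. After cancelling its own signal, each source sees an SNR tending to $p_2$ as $P_r\to\infty$. Hence
$$\mathcal T_C(P)\subseteq\mathcal C(P,\infty). \tag{4}$$

### B. Exact Optimality

**Lemma 3.** *Let $z_1\ge30.5$ and $P\ge P''(z_1)$. If a nonnegative pair satisfies $R_p+cR_e\le\ell(P)$ for every $z\ge z_1$, then $R_e\le F(P)$, and the pair lies in $\mathcal T_F(P)$ with some $p_2\ge P$.*

*Proof:* First, $P''>P'$. This is immediate for $F=D$. For $F=C$, tangency gives $\rho(P'')\le c\le\rho(P')$, and $P''=P'$ would force $\rho'(P')=0$.

Let $z_2$ be the largest $z\in[z_1,P+\frac12]$ with $P''=P$. On $[z_2,P+\frac12]$, the number $\alpha=(P-P')/(P''-P')$ moves continuously within $[0,1]$ from 1 to 0. The point
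$$\big((1-\alpha)C(2P'),\ \alpha F(P'')\big)$$
belongs to $\mathcal T_F(P)$ and lies on the line $R_p+cR_e=\ell(P)$.

The inequality at $z_2$ gives $R_e\le F(P)$. So one of these points has the given $R_e$ as its second coordinate. The inequality at that point shows that its first coordinate is at least $R_p$. ∎

**Theorem 3.** *There is an absolute constant $P_0$ such that, for all $P\ge P_0$ and all $P_r$:*

*(a) $\mathcal C_{\rm DF}(P,P_r)=\mathcal T_D(P)\cap\{R_e\le C(P_r)\}$.*

*(b) A pair with $R_e=C(P_r)$ belongs to $\mathcal C(P,P_r)$ if and only if it belongs to $\mathcal T_D(P)$.*

*Proof:* Take $P_0=P''(z_0)$. Achievability is (3). The converses follow from Theorem 2, Lemma 3 and the bound $R_e\le C(P_r)$ of [1]. In (b), $\sigma\to0$ along achievable pairs approaching the given pair. ∎

**Theorem 4.** *For $P\ge36$, we have $\mathcal C(P,\infty)=\mathcal T_C(P)$. Moreover, for every $P_r$, if $(R_p,R_e)\in\mathcal C(P,P_r)$, then $(R_p,[R_e-\frac1{4P}]^+)$ lies in the lattice region on the left of (3).*

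*Proof:* At $z_1=30.5$ we have $c<1.2$, so $P''<36$. Theorem 1, Lemma 3 and (4) give the first claim. The second follows because $C(p_2)-D(p_2)\le1/(4P)$ for $p_2\ge P$. ∎

*Remark 1:* For the lattice scheme, the optimal powers have the closed form
$$P'+\tfrac12=e\,(2/c^c)^{1/(c-1)},\qquad P''+\tfrac12=c\,(P'+\tfrac12).$$
They differ, so power control is needed at boundary points of $\mathcal T_D(P)$ where both rates are positive.

*Remark 2:* At $R_e=C(P)$, the outer bound of [1] allows $R_p=C(2P)-C(P)$, which tends to half a bit. For $P\ge36$, the true value with an ideal downlink is zero. Without private messages, Theorem 3(b) says that for $P\ge P_0$ the exchange capacity equals $C(P_r)$ exactly when $P_r\le P-\frac12$.

*Remark 3:* Theorem 3 needs some threshold. Since $D(p)\le p/4$, every point of $\mathcal T_D(P)$ has $R_e\le P/4$. For small $P$ and a sufficient downlink, decoding both messages gives $C(2P)/2\sim P/2$.

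## IV. Conclusion

For symmetric channels above an SNR threshold, private and exchanged information are best sent in separate time slots, both for a saturated downlink and for an ideal one. In the same range, the lattice sum is an optimal function for a DF relay. We have not determined the exact region for unequal powers, for general four-dimensional rate tuples, or for a finite downlink with spare capacity. A practical value of $P_0$ also remains open.

## Appendix

Restricting to the range of $\Sigma$, we assume $\Sigma\succ0$. We work in a basis where $\Sigma=\operatorname{diag}(k_1\ge\dots\ge k_n)$. Throughout,
$$\rho(Q)=c,\qquad d=c-1,\qquad L=\ln(1+Q).$$

For diagonal $\Gamma\succeq0$, let $M_i(\Gamma)$ be the minimum mean-square error matrix of $V_i$ given $(\Gamma^{1/2}V_i+Z,U_i)$. Put $M=(M_1+M_2)/2$, and define $M_S$ likewise for $S$ given $U$. Both $M$ and $M_S$ are invertible. We extend $I_V$ and $I_S$ to matrix arguments in the same way.

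We use four standard facts.

- **I-MMSE [14].** $\partial I_V/\partial\Gamma_{jj}=M_{jj}/2$, and likewise for $S$.
- **Lidskii's theorem [15].** For symmetric $A,B$, the differences of their equally ordered eigenvalues are majorized by the spectrum of $A-B$.
- **Talagrand's inequality [16].** $W_2^2(\mu,\mathcal N(0,tI))\le2t\,\mathrm{KL}(\mu\|\mathcal N(0,tI))$.
- **Smoothing.** By convexity of KL, two laws $\mu,\nu$ convolved with $\mathcal N(0,tI)$ have divergence at most $W_2^2(\mu,\nu)/(2t)$.

Put $a=\Gamma+\Sigma^{-1}$ and $E=M^{-1}-a$. Correcting an estimate linearly from a second observation gives $M(\Gamma+\Gamma')\preceq(M(\Gamma)^{-1}+\Gamma')^{-1}$. Hence
$$E\ \text{ and }\ a(a^{-1}-M)a\ \text{ are positive semidefinite and nondecreasing in }\Gamma. \tag{5}$$
For the second matrix, note that its quadratic form at $x$ is $\min_w\{w^TEw+(x-w)^Ta(x-w)\}$. Statement (5) also holds for $M_S$, with $2\Sigma$ in place of $\Sigma$.

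### A. Proof for Lemma 1

#### 1) Comparing estimation errors

**Lemma 4.** *Let $0<g\le\gamma$, $\theta=g/\gamma$, $\kappa=\max\{\frac12,\theta^2\}$ and $b=gI+(2\Sigma)^{-1}$. Then*
$$M_S(g)\succeq\hat M:=(b+\kappa E(\gamma))^{-1}.$$

*Proof:* Let $Z_i=\sqrt\theta Z+\sqrt{1-\theta}Z_i''$ with independent $Z_i''$. Put
$$O_i=\sqrt\gamma V_i+Z_i,\qquad \xi_i=V_i-\mathbb E[V_i|O_i,U_i].$$
The observation $\sqrt gS+Z$ is a function of $O_i$, $V_{3-i}$ and $Z-\sqrt\theta Z_i$. The last vector is independent of $Z_i$. So $\xi_i$ has conditional mean zero given $(\sqrt gS+Z,U)$.

Let a bar denote conditional expectation given $(U,V,Z)$, and set $\xi=\bar\xi_1+\bar\xi_2$. Then $\xi$ also has conditional mean zero given $(\sqrt gS+Z,U)$, and $\mathbb E\,\xi S^T=2M$.

Since $\mathbb E\,\xi_iZ_i^T=-\sqrt\gamma M_i$, we can write
$$\mathbb E[\xi_i|Z_i]=-\sqrt\gamma M_iZ_i+B_i,$$
where $B_i$ contains only Hermite degrees at least two. Define $A_i$ by
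$$\xi_i=M\Sigma^{-1}V_i+A_i-\sqrt\gamma M_iZ_i+B_i .$$
Then $\mathbb E[A_i|Z_i]=0$ and $\sum_i\mathbb EA_iV_i^T=0$. Adding the covariances of $\xi_1,\xi_2$ and using $M_1^2+M_2^2\succeq2M^2$, we obtain
$$\sum_i(\operatorname{Cov}A_i+\operatorname{Cov}B_i)\preceq2M-2MaM=2MEM.$$

Given $Z$, the vectors $\bar A_1,\bar A_2$ are independent with mean zero. Conditioning on $Z$ multiplies Hermite degree $m$ by $\theta^{m/2}$, so $\operatorname{Cov}\bar B_i\preceq\theta^2\operatorname{Cov}B_i$. Therefore
$$\operatorname{Cov}\xi\preceq2M\Sigma^{-1}M+4gM^2+\sum_i(\operatorname{Cov}A_i+2\theta^2\operatorname{Cov}B_i)\preceq4M\hat M^{-1}M.$$
It follows that the covariance of $S-\mathbb E[S|\sqrt gS+Z,U]-\hat M(2M)^{-1}\xi$ is at most $M_S(g)-\hat M$. A covariance is positive semidefinite. ∎

#### 2) Matching the SNRs

For $\gamma\in[0,1]$, define
$$u=\ln(1+Q\gamma),\quad t=\frac uL,\quad\tau=\frac{t^2(1-t)}{14},\quad v=cu+\tau,\quad g=\frac{e^v-1}{2Q}.$$
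Dots denote derivatives in $u$, and $g'=dg/d\gamma$. With $\kappa$ as above, put
$$\eta=2\kappa e^{u-v},\qquad\mu=c-\dot v\eta-2\tau .$$

**Lemma 5.** *For $Q\ge30$, the function $g$ increases from 0 to 1, satisfies $\gamma/2\le g\le\gamma$, and $\mu\ge\min\{u,1\}/(350L)$.*

*Proof:* Put $\beta=1/(14L)$ and $\epsilon_0=\ln\frac{2Q+2}{2Q+1}$. For $Q\ge30$,
$$cL\ge4.11,\quad\beta\le0.021,\quad dL=\ln2-\epsilon_0\ge0.67,\quad\ln(2/c^2)\ge0.33,\quad c\epsilon_0\le0.95\beta .$$
The last bound uses $cL\epsilon_0\le\ln(1+2Q)/(1+2Q)\le0.0674$.

We have $\dot\tau=\beta(2t-3t^2)>-d$. So $v-u$ increases from 0 to $\ln2-\epsilon_0$. This shows that $g$ increases from 0 to 1 and that $g\ge\gamma/2$. Also,
$$\eta=\max\{e^{u-v},e^h\},\qquad h=\ln\frac{\sinh^2(v/2)}{2\sinh^2(u/2)} .$$

For the first branch,
$$c-\dot ve^{u-v}-2\tau\ge1-e^{-0.67t}-2\beta t-t/28\ge0.4t .$$

For the second, let $h_0$ be $h$ with $v$ replaced by $cu$. It is convex in $u$, because $\sinh(cx)\ge c\sinh x$. Its endpoint values are $\ln(c^2/2)$ and $\epsilon_0$. Since $\partial h/\partial v=\coth(v/2)\le1+2/v$,
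$$h\le\epsilon_0-0.33(1-t)+\tau+2\beta t(1-t)/c\le\epsilon_0 .$$
In particular $\theta^2=e^{h+v-u}/2\le1$.

Next, $\ln(\dot v/c)\le(\beta/c)[(1-t)(1+3t)-1]$. Thus
$$\ln\frac{\dot ve^h}{c}+2.1\tau\le-\frac{0.05\beta}c+(1-t)\Big(\frac{6\beta}c+\frac{3.1}{14}-0.33\Big)\le-\frac{0.05\beta}c .$$
As $\tau\le0.011$, we have $e^{-2.1\tau}\le1-2\tau/c$. Hence $c-\dot ve^h-2\tau\ge0.04\beta=1/(350L)$. ∎

#### 3) Reduction to eigenvalues

Let $m_1\ge\dots\ge m_n$ be the eigenvalues of $M(\gamma)$. Define
$$\hat k_j=\max\{k_j,Q\},\quad a_j=\gamma+\frac1{\hat k_j},\quad b_j=g+\frac1{2\hat k_j},\quad E_j=\frac1{m_j}-a_j .$$
By (5), each $E_j$ is nonnegative and nondecreasing. We have
$$\hat M^{-1}=gI+\kappa(M^{-1}-\gamma I)-(\kappa-\tfrac12)\Sigma^{-1}.$$
The numbers $g+\kappa(1/m_j-\gamma)-(\kappa-\frac12)/k_j$ are positive and at most $b_j+\kappa E_j$. Lidskii's theorem and convexity of $1/x$ give $\operatorname{tr}\hat M\ge\sum_j1/(b_j+\kappa E_j)$.

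Let $\Lambda$ be the right side of Lemma 1 minus its left side. Note that
$$\int_0^1(c/a_j-g'/b_j)\,d\gamma=2[cC(k_j)-C(2k_j)]^+ .$$
The I-MMSE relation therefore yields
$$2\Lambda\ge\sum_j\Lambda_j+\int_0^1\operatorname{tr}(M_S(g)-\hat M)\,dg, \tag{6}$$
where
$$\Lambda_j=\int_0^1\Big[c\Big(\frac1{a_j}-\frac1{a_j+E_j}\Big)-g'\Big(\frac1{b_j}-\frac1{b_j+\kappa E_j}\Big)\Big]d\gamma .$$

#### 4) The scalar inequality

Drop the index $j$ inside the integral. Put $y=E/(a+E)$ and $q=\kappa a/b$. Then
$$\frac{\kappa E}{b+\kappa E}=\frac{qy}{1+(q-1)y}\le y^2+qy(1-y).$$
Consequently,
$$\Lambda_j\ge\int_0^1\Big[\Big(\frac ca-\frac{g'}b\Big)y^2+\Big(c-\frac{g'\kappa a^2}{b^2}\Big)\frac{y(1-y)}a\Big]d\gamma .$$

Because $g\ge\gamma/2$, the ratio $a/b$ decreases in $\hat k$. So the second coefficient in parentheses is at least its value at $\hat k=Q$, which is $2\tau+\mu$.

The derivative of $c/a-g'/b$ in $1/\hat k$ is $-c/a^2+g'/(2b^2)\le-\mu/a^2$. Comparing with $\hat k=Q$ gives
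$$(c/a-g'/b)\,d\gamma\ge-d\tau+(1-Q/\hat k)\,\mu e^{-u}du .$$

Since $E$ is nondecreasing, the measure
$$d\nu=d(y^2)+2y^2(1-y)\,d\gamma/a$$
is nonnegative. We integrate $-y^2d\tau$ by parts, using that $\tau$ vanishes at both ends and that $d\gamma/a\ge du$. This gives
$$\Lambda_j\ge\int\tau\,d\nu+\int_0^L\mu\,y(1-y)\,du+\Big(1-\frac Q{\hat k_j}\Big)\int_0^L\mu e^{-u}y^2du\ \ge0. \tag{7}$$
By (6) and Lemma 4, $\Lambda\ge0$. ∎

### B. Stability of Lemma 1

From now on $Q$ is sufficiently large. We write $A\lesssim B$ if $A\le L^KB$ for an absolute constant $K$. In particular $d\gtrsim1$. Put $\lambda=d/10$, and divide the indices into
$$\mathcal A=\{j:(1+\lambda)Q\le k_j\le3Q\},\qquad\mathcal I=\{j:k_j\le(1-\lambda)Q\},$$
and the remaining set $\mathcal B$. Let $\Pi$ project onto the coordinates in $\mathcal A$.

The next lemma says that nearly extremal inputs look Gaussian on $\mathcal A$ and carry little information elsewhere.

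**Lemma 6.** *With $\Lambda$ as above:*

*(i) $\operatorname{tr}\Pi^\perp M_S(1)\lesssim\Lambda+|\mathcal B|$.*

*(ii) $\gamma\operatorname{tr}\Pi(a^{-1}-M(\gamma))\lesssim\Lambda+|\mathcal B|$ for some $\gamma\in[5/Q,10/Q]$, where $a=\gamma I+\Sigma^{-1}$.*

*(iii) $I_S(1)-\sum_{j\notin\mathcal I}C(2k_j)\lesssim\Lambda$.*

*Proof:* *Eigenvalues.* Set
$$\omega(u)=\sum_{\mathcal A}y_j+\sum_{\mathcal I}(1-y_j)+|\mathcal B| .$$
By (7) and Lemma 5, $\int_1^Ly_j(1-y_j)\,du\lesssim\Lambda_j$ for all $j$.

For $j\in\mathcal A$, (7) also gives $\int_1^2y_j^2du\lesssim\Lambda_j$. For $u\ge u_0$ we have $y_j^2(u)\le y_j^2(u_0)+\nu((u_0,u])$. Also $\tau\gtrsim L-u$ on $[1,L]$. Averaging over $u_0\in[1,2]$ gives $\int_1^Ly_j^2du\lesssim\Lambda_j$, and hence $\int_1^Ly_j\,du\lesssim\Lambda_j$.

For $j\in\mathcal I$, we have $E_j\ge\lambda/Q$, so $y_j\gtrsim1$ on $[1,2]$. Thus $\int_1^2(1-y_j)\,du\lesssim\Lambda_j$. The inequality $d(1-y_j)\le y_j(1-y_j)\,du$ extends this bound to $[1,L]$. Altogether,
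$$\int_1^L\omega\,du\lesssim\Lambda+|\mathcal B|. \tag{8}$$

*Eigenvectors.* For $u\ge1$, put $N(u)=(\gamma+1/Q)M(\gamma)$ and $G=(\gamma+1/Q)a^{-1}$. Then $N\preceq G\preceq2I$. Let $\Pi_u$ project onto the eigenvectors of $M(\gamma)$ with indices outside $\mathcal I$, and let $\Pi_0$ do the same for $\Sigma$. These projections have equal rank. By the definition of $\omega$,
$$\Pi_u-R\preceq N(u)\preceq2\Pi_u+R',\qquad\operatorname{tr}\Pi_uN(u)\ge\operatorname{tr}\Pi_0G-2\omega(u), \tag{9}$$
for some $R,R'\succeq0$ of trace at most $\omega(u)$.

For $u\le u'\le u+4$, monotonicity of $M$ gives $N(u')\preceq e^4N(u)$. By (9),
$$\|\Pi_u-\Pi_{u'}\|_F^2=2\operatorname{tr}\Pi_u^\perp\Pi_{u'}\lesssim\omega(u)+\omega(u'). \tag{10}$$

For $1\le u\le3$, let $p_j=(\Pi_u)_{jj}$. By (9) and equality of ranks,
$$2\omega(u)\ge\operatorname{tr}(\Pi_0-\Pi_u)G=\sum_{j\notin\mathcal I}(1-p_j)(G_{jj}-1)+\sum_{j\in\mathcal I}p_j(1-G_{jj}).$$
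The first sum is at least $-|\mathcal B|$. In the second, $1-G_{jj}\gtrsim1$. Hence
$$\|\Pi_0-\Pi_u\|_F^2\lesssim\omega(u). \tag{11}$$

By (8), choose $u_1\in[\ln6,\ln11]$ with $\omega(u_1)\lesssim\Lambda+|\mathcal B|$. At this point, (9) and (11) give
$$\operatorname{tr}\Pi(G-N)\le\operatorname{tr}\Pi_0(G-N)\le2\omega+\operatorname{tr}\Pi_0^\perp N\lesssim\omega .$$
This proves (ii).

Now divide $[3,L]$ into intervals of length between 1 and 2. In each, choose a point where $\omega\lesssim\Lambda+|\mathcal B|$. On the last interval $dg/du\gtrsim1$, so by (6) we may also require $\operatorname{tr}(M_S(g)-\hat M)\lesssim\Lambda+|\mathcal B|$ at the last point.

Apply the triangle inequality along these points, using (10) and (11). With (9), it gives $\operatorname{tr}\Pi^\perp M(\gamma)\lesssim\Lambda+|\mathcal B|$ at the last point. Since $M_S(1)\preceq M_S(g)$ and $\hat M\preceq2M(\gamma)$, (i) follows.

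*Total information.* Apply Lemma 1 with $c'=\rho((1-\lambda)Q)$. Differentiating $\rho$ shows that $c'-c\gtrsim1$. Subtracting the identity that defines $\Lambda$ gives
$$(c'-c)\Big[I_V(1)-\sum_{j\notin\mathcal I}C(k_j)\Big]\le\Lambda .$$
Substituting this bound on $I_V(1)$ back into that identity proves (iii). ∎

### C. Proof for Lemma 2

#### 1) Auxiliary receivers

Put $\Delta=V_2-V_1$, and define the leakage
$$\mathcal L=I_S(1)-I_V(1)=\tfrac12\sum_iI(V_i;Y|U).$$
For matrices $H,G$ with $H^TH\preceq I$, and fresh noise $\tilde Z$, define
$$T_\pm=HS\pm G\Delta+\tilde Z,\qquad\mathcal L_T=\tfrac12\big[I(V_2;T_+|U)+I(V_1;T_-|U)\big].$$

**Lemma 7.**
$$\mathcal L+\varepsilon\ge\mathcal L_T-\operatorname{tr}C(2G\Sigma G^T)+\big[I(S;Y|J,U)-I(S;HS+\tilde Z|J,U)\big],$$
*and the bracket is nonnegative.*

*Proof:* We suppress the conditioning on $U$. The chain rule gives
$$I(V_i;Y)+\varepsilon\ge I(V_i;J)+I(S;Y|J),$$
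$$I(V_i;T_\pm)\le I(V_i;J)+h(T_\pm|J)-h(\tilde Z).$$
Let $O=HS+\tilde Z$. Draw $S'$ from the conditional law of $S$ given $(O,J,U)$, conditionally independently of everything else. Then
$$h(T_\pm|J)\le I(S';T_\pm|J)+h(T_\pm-HS')\le I(S;O|J)+h(O-HS'\pm G\Delta).$$
The vector $O-HS'$ is standard Gaussian. So the second moment matrices of $O-HS'\pm G\Delta$ average to $I+2G\Sigma G^T$. The maximum entropy bound and concavity of $\ln\det$ prove the inequality. The bracket is nonnegative by data processing. ∎

For an observation $O$ of $V$, let $\mathcal D(O)$ be the expected KL divergence of its law given $U$ from a *reference law*. The reference is the law that $O$ would have if $V_1,V_2$ were independent $\mathcal N(0,\Sigma)$ vectors. Under it, $S$ and $\Delta$ are independent.

#### 2) Choice of parameters

As $z\to\infty$, we have $c\to1$ and $Q\to\infty$. Put
$$\gamma_0=1-Q^{-1/4},\qquad\zeta=Q^{-1/2}.$$
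Apply Lemmas 1 and 6 to $\sqrt{\gamma_0}V_i$. Thus $\mathcal A,\mathcal I,\mathcal B$ are defined from $\gamma_0k_j$. Writing $f(k)=cC(\gamma_0k)-C(2\gamma_0k)$, we have
$$cI_V(\gamma_0)-I_S(\gamma_0)=\sum_jf(k_j)^+-\Lambda. \tag{12}$$
Let $f_D(k)=cD(k)-C(2k)$, and define
$$\Lambda'=\sum_{j\in\mathcal A}[\pi(k_j)-f_D(k_j)]+\sum_{j\notin\mathcal A}[\pi(k_j)-f(k_j)^+].$$
We claim that every summand is nonnegative, and that
$$\Lambda'\gtrsim\sum_{j\in\mathcal B}(1+C(2k_j)). \tag{13}$$

By (1) and $dL=\ln2-\epsilon_0$,
$$z=Q\big(1-d/2+O(d^2)\big),\qquad cz=Q\big(1+d/2+O(d^2)\big).$$
So $k_j\ge P'$ outside $\mathcal I$. With $\psi(x)=\frac12(x-1-\ln x)$, for $k\ge P'$ we have
$$\pi(k)=\psi\Big(\frac{k+1/2}z\Big),\qquad\pi(k)-f_D(k)=c\,\psi\Big(\frac{k+1/2}{cz}\Big).$$
On $\mathcal B$, both quantities are at least a constant times $d^2k/Q$. Also $|f-f_D|=O(Q^{-1/4})$ uniformly for $k\ge P'$. On $\mathcal I$, $f^+=0$. This proves the claim.

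Put $\Theta=\Lambda+\Lambda'$. By (13), all three bounds in Lemma 6 hold with $\Theta$ on the right. Also put $r=|\mathcal A|$ and
$$\Psi=cI_V(1)-I_S(1)=dI_S(1)-c\mathcal L .$$
Let $\tilde S$ and $\tilde\Delta$ be the $\mathcal A$-coordinates of $(2\Sigma)^{-1/2}S$ and $(2\Sigma)^{-1/2}\Delta$.

#### 3) A receiver at high SNR

In Lemma 7, take
$$G=\frac{\Pi\Sigma^{-1}}{2\sqrt{\gamma_0}},\qquad H=\sqrt{\gamma_0}I+G .$$
Then $H^2\preceq\gamma_0I+\zeta\Pi/2\preceq I$. Given $V_2$, the output $T_+$ is equivalent to $\sqrt{\gamma_0}V_1+\tilde Z$, and symmetrically for $T_-$. On a coordinate of $\mathcal A$, direct calculation gives
$$C(2k(H^2+G^2))-C(2kG^2)=C(\gamma_0k)+\tfrac12\ln2 .$$
The second moment matrices of $T_\pm$ average to their common reference covariance. Lemma 7 therefore gives
$$\mathcal L+\varepsilon\ge\frac r2\ln2+\sum_{\mathcal A}C(\gamma_0k_j)+\sum_{j\notin\mathcal A}C(2\gamma_0k_j)-I_V(\gamma_0)-\tfrac12\sum_\pm\mathcal D(T_\pm). \tag{14}$$

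For $0\le w\le1-\gamma_0$, let $\Gamma_w=\gamma_0I+w\Pi$ and
$$\delta(w)=\mathcal D(\Gamma_w^{1/2}S+Z)=\operatorname{tr}C(2\Gamma_w\Sigma)-I_S(\Gamma_w).$$
Each $T_\pm$ can be generated from $\Gamma_\zeta^{1/2}S+Z$ and $\tilde\Delta+Q^{1/4}Z'$ by a linear map and added noise. Indeed, on $\mathcal A$ these two observations contribute noise variances at most $1-\zeta/2$ and $\zeta/2$. By data processing and the chain rule,
$$\mathcal D(T_\pm)\le\delta(\zeta)+\Phi, \tag{15}$$
where
$$\Phi=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\tilde\Delta+Q^{1/4}Z'\,|\,J,Y,U)\,\big\|\,\mathcal N(0,(1+\sqrt Q)I)\big).$$
Here we strengthened the conditioning to $(J,Y,U)$, which can only increase the divergence.

By the I-MMSE relation and Lemma 6(i),
$$I_S(1)\le I_S(\Gamma_{1-\gamma_0})+\Xi,\qquad\Xi:=\tfrac12Q^{-1/4}\operatorname{tr}\Pi^\perp M_S(\gamma_0)\lesssim Q^{-1/4}\Theta. \tag{16}$$
On $\mathcal A$ we have $f_D(k)=dC(2k)-\frac c2\ln2$. Substituting (12) and (14)–(16) into $\Psi=dI_S(1)-c\mathcal L$ gives
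$$\Psi\le\operatorname{tr}\pi(\Sigma)-\Theta+d\,\Xi+c\Phi+c\varepsilon+\big\{c[\delta(\zeta)-\delta(0)]-d[\delta(1-\gamma_0)-\delta(0)]\big\}.$$

By (5) for $S$, we have $0\le\delta'(w)\le\gamma_0^{-2}\delta'(w')\le2\delta'(w')$ for $w\le w'$. For large $Q$, also $2c\zeta\le d(1-\gamma_0-\zeta)$. So the expression in braces is nonpositive, and
$$\Psi\le\operatorname{tr}\pi(\Sigma)-\Theta+d\,\Xi+c\Phi+c\varepsilon. \tag{17}$$

#### 4) A receiver at low SNR

It remains to bound $\Phi$. Now take $T_\pm=2\tilde S\pm\tilde\Delta+\tilde Z$, and put $\chi=\frac12\sum_\pm\mathcal D(T_\pm)$.

Take the SNR $\gamma$ supplied by Lemma 6(ii), expressed in the unscaled variables. Then $5\le\gamma k_j\le30$ on $\mathcal A$. So $T_\pm$ can be generated from independent observations of $V_1$ and $V_2$ at precision $\gamma\Pi$. By data processing, the I-MMSE relation and (5),
$$\chi\le2\big[\operatorname{tr}C(\gamma\Pi\Sigma)-I_V(\gamma\Pi)\big]\le31^2\gamma\operatorname{tr}\Pi(a^{-1}-M(\gamma))\lesssim\Theta. \tag{18}$$

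The reference variance of $T_\pm$ is 6 per coordinate. After removing the contribution of $V_2$ from $T_+$ and of $V_1$ from $T_-$, the average variance is $3/2$. Hence $\mathcal L_T\ge r\ln2-\chi$. Put
$$B=\mathcal L-\frac r2\ln2+\varepsilon+\chi .$$
Since $H^TH\preceq I/2$ for this receiver, Lemma 7 and the I-MMSE relation on $[\frac12,1]$ give
$$\mathbb E\|S-\mathbb E[S|J,Y,U]\|^2\le4B .$$
In particular, $\tilde\xi=\tilde S-\mathbb E[\tilde S|J,Y,U]$ satisfies $\mathbb E\|\tilde\xi\|^2\le B$.

Let $\Phi_\pm$ be the expected divergence from $\mathcal N(0,2I)$ of the law of $2\tilde\xi\pm\tilde\Delta+\tilde Z$ given $(J,Y,U)$. By the chain rule,
$$\mathcal L+\varepsilon\ge\mathcal L_T-\tfrac12\sum_\pm\big[h(T_\pm|J,Y,U)-h(\tilde Z)\big]=\mathcal L_T-\frac r2\ln2-\mathbb E\|\tilde\xi\|^2+\tfrac12\sum_\pm\Phi_\pm .$$
Thus $\Phi_+\le4B$. Talagrand's inequality and the triangle inequality give
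$$\mathbb E\,W_2^2\big(\operatorname{law}(\tilde\Delta+\tilde Z|J,Y,U),\ \mathcal N(0,2I)\big)\le8\Phi_++8\,\mathbb E\|\tilde\xi\|^2\le40B .$$
Smoothing with variance $\sqrt Q-1$ yields
$$\Phi\le\frac{20B}{\sqrt Q-1}. \tag{19}$$

#### 5) Combining the bounds

We may assume $\Psi\ge\operatorname{tr}\pi(\Sigma)$, since otherwise there is nothing to prove. Then $\Psi\ge\sum_{\mathcal A}f_D(k_j)$, which means
$$c\Big(\mathcal L-\frac r2\ln2\Big)\le d\Big[I_S(1)-\sum_{\mathcal A}C(2k_j)\Big].$$
By (16) and monotonicity of $\delta$, the bracket is at most $I_S(\gamma_0)-\sum_{\mathcal A}C(2\gamma_0k_j)+\Xi$. By Lemma 6(iii) and (13), this is $\lesssim\Theta$. Together with (18), we get $B-\varepsilon\lesssim\Theta$.

Inserting (16) and (19) into (17) now gives, for an absolute constant $K$,
$$\Psi\le\operatorname{tr}\pi(\Sigma)-(1-L^KQ^{-1/4})\Theta+3\varepsilon .$$
Choose $z_0$ so that all the requirements on $Q$, including $L^KQ^{-1/4}\le1$, hold for $z\ge z_0$. None of them depends on $n$ or on the inputs. ∎

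### D. Proof for Theorem 2

Define $U,V$ from the code as in Theorem 1. Given $U$, the relay's observation is equivalent to $Y$. By (2) and Lemma 2, it suffices to choose $J$ with a suitable $\varepsilon$.

Reliable exchange implies $H(W_{12}|V_1,U)=o(n)$ and $H(W_{21}|V_2,U)=o(n)$. So the two entropy terms of $\varepsilon$ are $o(n)$ whenever each source can reliably decode from $J$ and its own messages.

*DF schemes.* Take $J=W_0$. Given $W_0$, each source can simulate the BC phase and decode. By Fano's inequality, $I(V;J|Y,U)\le H(W_0|Y_r)=o(n)$. Hence $\varepsilon=o(n)$.

*Arbitrary schemes.* Take $J=Y_1$. The two downlinks have the same law, so either source can decode from $J$. Let $W$ denote all four messages, and put $m=I(Z;J|W)$. Since $I(W;J)+m\le nC(P_r)$, Fano's inequality gives $m\le n\sigma+o(n)$.

This $J$ depends on $Z$, so we replace the noise. Apply Talagrand's inequality conditionally on $(W,J)$. It gives a standard Gaussian $\tilde Z$, independent of $(W,J)$, with $\mathbb E\|Z-\tilde Z\|^2\le2m$. Put $\tilde Y=S+\tilde Z$. Given $U$, both $V-Y-J$ and $J-V-\tilde Y$ are Markov chains. Hence
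$$I(V;J|\tilde Y,U)\le I(Y;J|U)-I(\tilde Y;J|U)=h(\tilde Y|J,U)-h(Y|J,U).$$

Draw $S'$ from the conditional law of $S$ given $(Y,J,U)$, conditionally independently of everything else. Then $\mathbb E\|Y-S'\|^2=n$. As in Lemma 7,
$$\begin{aligned}h(\tilde Y|J,U)&\le I(S;Y|J,U)+h(\tilde Y-S')\\&\le\big[h(Y|J,U)-h(Z)+m\big]+\big[h(Z)+n\ln(1+\sqrt{2m/n})\big].\end{aligned}$$
So Lemma 2 applies, with $\tilde Z$ as the noise and $\varepsilon\le n(\sigma+\sqrt{2\sigma})+o(n)$. ∎
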